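\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bbm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\RR{\mathbb{R}}
\def\Pp{\mathbb{P}}
\def\Ep{\mathbb{E}}
\def\indi{\mathbbm{1}}
\def\trans{^{\scriptscriptstyle\sf T}}
\def\op{{\rm op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\fr}{fr}
\DeclareMathOperator{\av}{ave}

\title{Hodges--Lehmann and Chernoff--Savage bounds for graph-induced ranks in high-dimensional two-sample testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Univariate rank tests come with two guarantees. The Wilcoxon test is never much less efficient than the $t$-test, and the normal-scores test is never less efficient at all. Graph-based ranks were introduced to bring the advantages of ranks to high-dimensional data, but no such guarantee is known for them. We prove both guarantees for the ranks induced by successive optimal matchings. Sample size and dimension may diverge at any relative rate, and the location shift may point in almost any direction. The noise need not be symmetric or elliptical, or have independent components. It must contain a Gaussian component, which can be added at an arbitrarily small cost. Relative to the Chen--Qin test on the raw distances, the efficiency is at least $\sqrt{108/125}\approx0.93$ with linear scores and at least one with normal scores. Both constants are sharp. Once a few leading eigencomponents are removed from the score matrix, the bounds become inequalities between limiting power functions. Nearest neighbor and spanning tree ranks admit no positive bound, and neither does any other test that uses only the order of the distances. The proof combines matching duality with the regularity lemma.
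\end{abstract}

\noindent{\bf Keywords:} Graph-induced rank; asymptotic relative efficiency; optimal matching; high-dimensional location problem

\section{Introduction}

\subsection{Efficiency of rank tests}

Replacing observations by ranks protects a test against heavy tails, and in one dimension this protection is nearly free. \citet{hl} showed that the efficiency of the Wilcoxon test relative to the $t$-test is at least $108/125$ for every error density. \citet{cs} showed that normal scores raise the bound to one. In high dimension the role of the $t$-test is played by the tests of \citet{bs} and \citet{cq}, which average squared interpoint distances. The following is known about their rank-based competitors.
\begin{itemize}
\item For Mahalanobis ranks \citep{hp} and measure transportation ranks \citep{dbs}, versions of both bounds hold relative to Hotelling's test. They concern a fixed dimension and structured families, such as elliptical or product distributions.

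\item Spatial sign and spatial rank tests compare favorably with the Chen--Qin test as the dimension grows \citep{fzw,cc}. These comparisons assume elliptical distributions, or weakly dependent coordinates with a random common scale.

\item The classical tests on sparse similarity graphs have zero Pitman efficiency in fixed dimension \citep{bhat}. Denser graphs do better, and \citet{kan} found the detection thresholds of the nearest neighbor test with $o(N^{1/4})$ neighbors, where $N$ is the sample size. For still denser graphs, \citet{zhu} and \citet{ath} study null distributions.

\item \citet{zc} grow a similarity graph in layers and rank each edge by the layer in which it enters. Their goal was a test with the information of distance-based methods and the robustness of graph-based ones. They proved a null limit and consistency, and supported the gain in power by simulation. They left the choice of the graph open.
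\end{itemize}

We show that the graph-induced rank of \citet{zc} reaches this goal, in the sense of Hodges--Lehmann and Chernoff--Savage, when the layers are matchings. It does not when they are nearest neighbor graphs or spanning trees. We describe the ranks (Section~\ref{sec:rank}) and the statistics (Section~\ref{sec:stat}), and then state the efficiency bounds, their sharpness and the negative result (Section~\ref{sec:asy}). The scope of the results is discussed in Section~\ref{sec:dis}.

\section{Graph-induced ranks on matchings}\label{sec:rank}

Let $Z_1,\dots,Z_N\in\RR^d$ and $D_{ij}=|Z_i-Z_j|^2$. An \emph{arc} is an ordered pair $e=(i,j)$ with $i\ne j$. We identify a permutation $\pi$ without fixed points with its $N$ arcs $(i,\pi(i))$. Given a family $\mathcal G$ of such permutations, choose successively
\[
\pi_l\in\arg\min\Big\{\sum_{e\in\pi}D_e:\ \pi\in\mathcal G,\ \pi\cap(\pi_1\cup\dots\cup\pi_{l-1})=\emptyset\Big\},\qquad l=1,\dots,k .
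\]
Ties are broken by any rule applied after a random reordering of the observations. We use two families.
\begin{itemize}
\item $k$-minimum distance pairing ($k$-MDP): $\mathcal G$ consists of the involutions without fixed points, that is, the perfect matchings. This is one of the graphs of \citet{zc}, and its first layer is due to \citet{ros}. By Dirac's theorem it exists when $N$ is even and $k\le N/2$. For larger $k$ the construction may stop early.

\item $k$-minimum distance derangement ($k$-MDD): $\mathcal G$ consists of all permutations without fixed points. The unused arcs always form a regular bipartite graph, so by K\"onig's theorem it exists for every $N$ and every $k\le N-1$. Optimal derangements are also used for two-sample testing by \citet{gho}.
\end{itemize}
Put $L_e=l$ if $e\in\pi_l$, and $L_e=k+1$ if $e$ is never used. The graph-induced rank is $R_e=k+1-L_e$. By \emph{matching ranks} we mean either the ranks from the $k$-MDD, or those from the $k$-MDP with the convention that the $k$-MDD replaces it on samples where it does not exist. All results hold for both.

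The term $|Z_i|^2+|Z_j|^2$ in $D_{ij}$ adds the same amount to every permutation. The matchings therefore remove additive vertex effects before they rank. In this respect they resemble the regression rank scores of \citet{gj} in a two-way layout. Those scores come from a separate linear program at each level, whereas our layers are chosen greedily.

\section{Two-sample test statistics}\label{sec:stat}

\subsection{The location problem}

Let $N=m+n$ and
\[
Z_i=\mu+\delta\,\indi(i\le m)+\xi_i,\qquad i=1,\dots,N,
\]
where the $\xi_i$ are i.i.d.\ with an unknown law that may depend on $N$. We test $H_0:\delta=0$. For a weight matrix $M$, let $U_x$ and $U_y$ be the sums of $M_e$ over the arcs within the first and the second sample, and let
\[
U_w=\frac{n-1}{N-2}U_x+\frac{m-1}{N-2}U_y .
\]
Write $Z_w(M)$ for $U_w$ standardized by its permutation mean and variance \citep{ccs,zc}. The benchmark is $Z_D=Z_w(-D)$, which is the Chen--Qin statistic divided by its permutation standard deviation.

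\subsection{Statistics based on matching ranks}

Suppose that $k/N\to\kappa\in(0,1]$. A \emph{score function} is a nonincreasing, locally absolutely continuous $J$ on $(0,1)$ that is constant on $[\kappa,1)$ and has $\int J=0$ and $\int J^2=1$. We set
\[
A_e=J(L_e/N),\qquad Z_J=Z_w(A).
\]
\emph{Linear scores} are the standardization of $(\kappa-u)_+$. They agree with the ranks $R_e$ up to an affine map and a uniform $o(1)$ term. This term affects none of the arguments, so the results for linear scores apply to $Z_w(R)$. \emph{Normal scores} are $J=-\Phi^{-1}$, with $\kappa=1$.

The statistic of \citet{zc} has a second component, which compares the rank sums at the vertices. For matchings these sums are constant, and they set this case aside as degenerate. Here $Z_w$ is used alone.

A statistic built on a dense graph need not have a normal null limit, so we also define a \emph{trimmed} version. Let $\widetilde A$ be obtained from $(A+A\trans)/2$ by subtracting the mean of its off-diagonal entries and setting the diagonal to zero. Remove from the spectral decomposition of $\widetilde A$ the $r$ terms with the largest absolute eigenvalues, where
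\[
r\to\infty,\qquad r^2=o(\min\{N,d\}).
\]
Let $Z_J^\circ$ be $Z_w$ of the resulting matrix. It is still a function of the ranks and the labels only.

\section{Asymptotic properties}\label{sec:asy}

Throughout, $N\to\infty$, the ratio $m/N$ has a limit in $(0,1)$, and $d=d_N\to\infty$ at an arbitrary rate. The alternatives satisfy
\begin{equation}\label{eq:alt}
\frac{mn}{N}\,\frac{|\delta|^2}{\sqrt{2d}}=t
\end{equation}
for a fixed $t>0$. A statement about $\Pp_\delta$ holds \emph{in almost all directions} if it holds whenever $\delta/|\delta|$ avoids certain subsets of the sphere whose uniform measure tends to zero. For spherically symmetric noise, the power of our tests does not depend on the direction.

Let $S_{ij}=\xi_i\trans\xi_j/\sqrt d$ for $i\neq j$, and $S_{ii}=0$. We write $\av$ for an average over all $N(N-1)$ arcs and $z_\alpha=\Phi^{-1}(1-\alpha)$. The conditions are as follows.
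\begin{enumerate}
\item[(1)] $\xi=V+\eta\zeta$, where $\zeta\sim N(0,I_d)$ is independent of $(V,\eta)$. The law of $\eta>0$ does not depend on $N$, and $\Ep\eta^{-4}<\infty$. The conditional law of $V\in\RR^d$ given $\eta$ is arbitrary.
\item[(2)] $\av S_e^2\to\sigma^2\in(0,\infty)$ in probability.
\item[(3)] $\|S\|_\op=o_P(N)$.
\end{enumerate}
Condition (1) covers Gaussian and multivariate $t$ laws whose scatter matrices have eigenvalues bounded below, and any vector observed with Gaussian measurement error. Condition (3) is needed only for the benchmark.

Say that a mean-zero $\xi$ with covariance $\Sigma$ has \emph{bounded kurtosis} if $\Ep(u\trans\xi)^4\le C(u\trans\Sigma u)^2$ for all $u$, with $C$ independent of $N$. Then $\Ep S_{12}^2=\tr(\Sigma^2)/d$ and $\Ep S_{12}^4\le C^2(\Ep S_{12}^2)^2$, so (2) holds if $\tr(\Sigma^2)/d\to\sigma^2$. In that case $\Ep\tr(S^4)\le N^4\tr(\Sigma^4)/d^2+O(N^3)$, so (3) follows from the Chen--Qin condition $\tr(\Sigma^4)=o(\tr^2(\Sigma^2))$.

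We first record that the familiar power formula for the benchmark holds in this setting.

\begin{theorem}[The distance test]\label{thm:dist}
Under Conditions (1)--(3), $Z_D$ converges to $N(0,1)$ under $H_0$, and $\Pp_\delta(Z_D>z_\alpha)\to\Phi(t/\sigma-z_\alpha)$ in almost all directions.
\end{theorem}

Appendix~\ref{app:dist} contains the proof. By \eqref{eq:alt}, the shift $t/\sigma$ is proportional to the sample size. We therefore define the \emph{efficiency} of a standardized statistic as its shift divided by $t/\sigma$. When its null limit is normal, this is the usual limiting ratio of sample sizes. Put
\[
\mathcal I(J,\psi)=\Big(\int_0^\kappa\sqrt{|J'|\,\psi}\Big)^2,\qquad
e_*(J)=\sup_\psi\frac{\mathcal I(J,\psi)}{\|\psi'\|_{L^2}} ,
\]
where $\psi\not\equiv0$ ranges over the nonnegative absolutely continuous functions on $[0,\kappa]$ with $\psi'\in L^2$ and $\psi(0)=\psi(\kappa)=0$. The positive number $e_*(J)$ does not involve the noise.

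\begin{theorem}[Efficiency of matching ranks]\label{thm:main}
Under Conditions (1) and (2), the following hold for every score function, in almost all directions.
\begin{enumerate}
\item[(a)] For every $x\in\RR$ and every $x'<x+t\,e_*(J)/\sigma$,
\[
\liminf_{N\to\infty}\ \{\Pp_\delta(Z_J>x')-\Pp_0(Z_J>x)\}\ge0 .
\]
\item[(b)] $Z_J^\circ$ converges to $N(0,1)$ under $H_0$, and
\[
\liminf_{N\to\infty}\Pp_\delta(Z^\circ_J>z_\alpha)\ge\Phi\big(t\,e_*(J)/\sigma-z_\alpha\big).
\]
\end{enumerate}
If also $\av|S_e|\to\sigma_1$ in probability, then $e_*(J)/\sigma$ may be replaced in both parts by $\mathcal I(J,\psi)/(\sigma_1\|\psi'\|_\infty)$, for any Lipschitz $\psi$ as above.
\end{theorem}

The theorem is proved in Appendix~\ref{app:main}. The idea is as follows. Let $Q(\tau)$ be the average cost of an arc in layer $\tau N$, and let $\Delta(\tau)$ be the density of arcs at the boundary between the used and the unused ones. The shift of the rank statistic is governed by $\int|J'|\Delta$. For univariate ranks $Q$ is a quantile function and $\Delta=1/Q'$. For matching ranks we do not identify the boundary, but optimality of the matchings gives $\Delta\ge1/Q'$, which is the direction needed.

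\begin{corollary}[Hodges--Lehmann and Chernoff--Savage bounds]\label{cor:cs}
Assume Conditions (1)--(3).
\begin{enumerate}
\item[(a)] With linear scores the efficiency is at least
\[
\frac{\kappa}{\sqrt{4-3\kappa}}\sqrt{\frac{108}{125}},
\]
which equals $0.9295\ldots$ when $k/N\to1$.
\item[(b)] With normal scores the efficiency is at least one. In particular, for every $t$ and $\alpha$, in almost all directions,
\[
\liminf_{N\to\infty}\ \{\Pp_\delta(Z_J^\circ>z_\alpha)-\Pp_\delta(Z_D>z_\alpha)\}\ge0 .
\]
\end{enumerate}
\end{corollary}

The Gaussian component can be supplied by the statistician. This gives a result with no smoothness assumption, which also covers discrete noise.

\begin{corollary}[Arbitrary noise]\label{cor:jit}
Let $\xi$ have any mean-zero law with bounded kurtosis and covariance $\Sigma\neq0$. In place of \eqref{eq:alt}, let $(mn/N)|\delta|^2/\sqrt{2\tr(\Sigma^2)}=t$. Fix $\gamma>0$, and add independent $N(0,\gamma\sqrt{\tr(\Sigma^2)/d}\,I_d)$ vectors to the observations before ranking. Then the test based on $Z_J^\circ$ has limiting level $\alpha$, and in almost all directions its limiting power is at least
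\[
\Phi\Big(\frac{t\,e_*(J)}{1+\gamma}-z_\alpha\Big).
\]
\end{corollary}

With normal scores and small $\gamma$, this bound is arbitrarily close to the Chen--Qin power $\Phi(t-z_\alpha)$. Both corollaries are derived in Appendix~\ref{app:cor}.

\begin{remark}
The gain from ranking is unbounded. For spherical $t_\nu$ noise with $\nu>2$ we have $\xi=\eta\zeta$ with $\eta^2=\nu/\chi^2_\nu$. Truncating $\eta$ shows that (1)--(3) hold, with $\sigma=\Ep\eta^2$ and $\sigma_1=\sqrt{2/\pi}\,(\Ep\eta)^2$. Take linear scores, $\kappa=1$ and $\psi(u)=\min(u,1-u)$ in the last assertion of Theorem~\ref{thm:main}. The efficiency is then at least
\[
\frac{4\sqrt3}{9}\sqrt{\frac\pi2}\ \frac{\Ep\eta^2}{(\Ep\eta)^2}.
\]
This exceeds $1.13$ for $\nu=5$ and $1.51$ for $\nu=3$, and it diverges as $\nu\downarrow2$.
\end{remark}

Under one more condition we can identify the ranks and compute the efficiency exactly.
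\begin{enumerate}
\item[(4)] There is a positive, Lipschitz, log-concave density $f$ with mean zero, variance $\sigma^2$ and distribution function $F$ such that, for each $x$, the matrix with off-diagonal entries $\indi(-S_{ij}\le x)-F(x)$ has operator norm $o_P(N)$.
\end{enumerate}

\begin{theorem}[Exact efficiency and sharpness]\label{thm:exact}
Assume Conditions (1), (2) and (4), and let $\kappa=1$. Then (3) holds. Under $H_0$, $\av|L_e/N-F(-S_e)|\to0$ in probability and the untrimmed $Z_J$ converges to $N(0,1)$. In almost all directions,
\[
\Pp_\delta(Z_J>z_\alpha)\to\Phi\big(t\,e_f(J)/\sigma-z_\alpha\big),\qquad
e_f(J)=\sigma\int_0^1|J'(u)|\,f(F^{-1}(u))\,du .
\]
In particular:
\begin{enumerate}
\item[(a)] For $N(0,I_d)$ noise, linear scores have efficiency $\sqrt{3/\pi}$ and normal scores have efficiency one. In almost all directions, the normal-scores test is asymptotically at least as powerful as any given translation invariant test of the same level.
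\item[(b)] For linear scores, the infimum of the efficiency over noise laws satisfying (1)--(3) equals $\sqrt{108/125}$.
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:exact} for the proof. The last result, proved in Appendix~\ref{app:ord}, shows that the choice of graph matters.

\begin{theorem}[No bound for ordinal tests]\label{thm:ord}
Let the noise be spherical $t_5$, and fix $t$. If $d$ grows sufficiently fast with $N$, then every level-$\alpha$ test that depends only on the labels and on the order of the $D_{ij}$ has limiting power at most $\alpha$ against \eqref{eq:alt}.
\end{theorem}

This applies to both ranks of \citet{zc} on nearest neighbor graphs and on spanning trees, for every $k$ and every choice of scores. It also applies to the unweighted versions of these graphs and to the metric ranks of \citet{pan}.

\section{Discussion and conclusion}\label{sec:dis}

\subsection{Scope of the results}

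The bounds hold in almost all directions, and we have not proved them for every direction. Outside Condition (4), we bound the shift of the untrimmed statistic but not its power, because its null limit may be non-normal. The example for Theorem~\ref{thm:exact}(b) has very large dimension and unbounded kurtosis, so a better constant may hold in smaller classes. The regularity lemma gives no useful rate of convergence. Finally, solving $N-1$ assignment problems by the Hungarian method takes $O(N^4)$ operations, which limits the sample sizes that are practical.

\subsection{Conclusion}

For high-dimensional location alternatives, these results answer the question of which graph to rank on. Dense matchings on squared distances carry the two classical guarantees of rank tests, while nearest neighbor graphs and spanning trees do not. The main step, Proposition~\ref{prop:key}, is a deterministic statement about cost arrays and makes no use of Euclidean geometry. It may therefore be useful for other similarity measures and other testing problems.

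\appendix
\numberwithin{equation}{section}

\section{Proof of Theorem \ref{thm:dist}}\label{app:dist}

Matrices are indexed by arcs and have zero diagonal. Put $\langle M,M'\rangle=\av M_eM'_e$ and $\|M\|^2=\langle M,M\rangle$. Let $\fr(\cdot)$ denote the fraction of all arcs that have a given property.

Call a matrix \emph{centered} if it is symmetric with zero row sums, and let $\widetilde M$ be the orthogonal projection of $M$ onto the centered matrices. For symmetric $M$ we have $\widetilde M_{ij}=M_{ij}-a_i-a_j$, where
\[
a=\frac{M\mathbf 1}{N-2}-\frac{\mathbf 1\trans M\mathbf 1}{2(N-1)(N-2)}\mathbf 1,\qquad |a|\le \frac{C\|M\|_\op}{\sqrt N}.
\]
All rows and columns of $A$ contain the same numbers, so this agrees with the definition of $\widetilde A$ in Section~\ref{sec:stat}. Define
\[
g_i=\frac{N}{\sqrt{mn}}\Big(\indi(i\le m)-\frac mN\Big),\qquad T(M)=\frac{g\trans Mg}{\sqrt2\,N}.
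\]
The $g_i$ are bounded, with $\sum g_i=0$ and $\sum g_i^2=N$. Hence, for symmetric $M$,
\begin{equation}\label{eq:center}
\|\widetilde M\|_\op/N+\|M-\widetilde M\|+|T(M)-T(\widetilde M)|\le C\|M\|_\op/N .
\end{equation}
Weights of the form $a_i+a_j$ contribute to $U_w$ an amount that does not depend on the labels. For a centered matrix, $U_x=U_y=(mn/N^2)\,g\trans Mg$. By Theorem~1 of \citet{zc}, this has permutation mean zero and variance $2m(m-1)n(n-1)\|M\|^2/\{(N-2)(N-3)\}$. Thus, for every $M$,
\[
Z_w(M)=(1+o(1))\,T(\widetilde M)/\|\widetilde M\| .
\]

We often argue with deterministic sequences, using the following principle. Suppose that $X_N\to0$ along every sequence of outcomes for which finitely many given quantities are bounded and countably many others tend to zero. If these quantities are respectively $O_P(1)$ and $o_P(1)$, then $X_N=o_P(1)$. Otherwise a diagonal choice of one outcome for each $N$ in a subsequence would give a counterexample.

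Let $\iota=\Ep\eta^{-2}$, and set
\[
W_{ij}=\frac{\zeta_i\trans\zeta_j}{\sqrt d},\quad s_{ij}=\eta_i\eta_j,\quad \Lambda_e=\frac{W_e}{s_e},\quad c_e=-S_e=b_e-s_eW_e,
\]
where $b_{ij}=-(V_i\trans V_j+\eta_jV_i\trans\zeta_j+\eta_iV_j\trans\zeta_i)/\sqrt d$. Let $F_e$ and $f_e$ be the distribution function and density of $N(b_e,s_e^2)$.

\begin{lemma}\label{lem:noise}
Under Condition (1), $\|\Lambda\|\to\iota$ in probability, $\av\Lambda_e^4$ and $\av s_e^{-2}$ are $O_P(1)$, and $\|\Lambda\|_\op=O_P(N\min\{N,d\}^{-1/4})$. For each $x$, the two matrices with entries
\begin{equation}\label{eq:two}
\indi(c_e\le x)-F_e(x),\qquad \Lambda_e\indi(c_e\le x)-f_e(x)
\end{equation}
have expected operator norm $o(N)$.
\end{lemma}

\begin{proof}
We have $\Ep\Lambda_{12}^2=\Ep s_{12}^{-2}=\iota^2$ and $\Ep\Lambda_{12}^4=O(1)$, which gives the claims about averages. Since $\Ep W_{12}W_{23}W_{34}W_{41}=1/d$, we get $\Ep\tr(\Lambda^4)=O(N^4/d+N^3)$. This bounds $\|\Lambda\|_\op$.

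Let $M$ be either matrix in \eqref{eq:two}. Its entries have bounded fourth moments. To obtain $\Ep\tr(M^4)=o(N^4)$, it is therefore enough to show that $\Ep M_{12}M_{23}M_{34}M_{41}\to0$.

Condition on $(V_i,\eta_i)_{i\le4}$ and on the projections of $\zeta_1,\dots,\zeta_4$ onto a four-dimensional subspace containing $V_1,\dots,V_4$. This fixes $y_e=(b_e-x)/s_e$ on the four arcs. Each $W_e$ becomes the sum of a fixed offset of order $O_P(d^{-1/2})$ and a variable $W'_e$. The vector of the four $W'_e$ is independent of the conditioning, has bounded moments, and converges to $N(0,I_4)$.

In the first case $M_e=\indi(W_e\ge y_e)-\Phi(-y_e)$. In the second, $s_eM_e=W_e\indi(W_e\ge y_e)-\phi(y_e)$. Both expressions have mean zero when $W_e$ is standard normal. So the conditional mean of the product of four such expressions tends to zero with the offsets. The convergence is uniform in the $y_e$, as one sees by passing to subsequences on which they converge in $[-\infty,\infty]$. This conditional mean has bounded moments, so it tends to zero in $L^2$. In the second case the remaining factor $\prod_{i\le 4}\eta_i^{-2}$ is in $L^2$, and the Cauchy--Schwarz inequality finishes the proof.
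\end{proof}

Let $\varrho$ be the value of $|\delta|$ in \eqref{eq:alt}, and let $\bar\Pp$ be the mixture of the $\Pp_\delta$ over $\delta\sim N(0,\varrho^2I_d/d)$. Our tests are translation invariant. We may therefore take the observations to be $V_i+\eta_i\zeta_i$ in all cases, and realize $\Pp_\delta$ by giving $\zeta_i$ the mean $w_i\delta$, where $w_i=(\indi(i\le m)-m/N)/\eta_i$. Likelihood ratios refer to the triples $(V_i,\eta_i,\zeta_i)_{i\le N}$.

\begin{lemma}\label{lem:lr}
Assume Condition (1). For any sequence of translation invariant tests, the powers under $\Pp_\delta$ and $\bar\Pp$ differ by $o(1)$ in almost all directions. Moreover, under $\Pp_0$,
\[
\log\frac{d\bar\Pp}{d\Pp_0}=t\,T(\Lambda)-\frac{t^2\iota^2}{2}+o_P(1).
\]
\end{lemma}

\begin{proof}
The total variation distance between $\Pp_\delta$ and $\Pp_{\delta'}$ is at most $\Ep|w|\,|\delta-\delta'|\le\sqrt{\iota mn/N}\,|\delta-\delta'|$. So the power at $\delta=\varrho u/\sqrt d$ is $O(d^{-1/4})$-Lipschitz in $u$. For $u\sim N(0,I_d)$, its variance tends to zero by the Gaussian Poincar\'e inequality. Replacing $u$ by $\sqrt d\,u/|u|$ moves $u$ by $O_P(1)$. This proves the first claim.

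Under $\bar\Pp$ and given $(V_i,\eta_i)_{i\le N}$, the $d$ coordinates of $(\zeta_1,\dots,\zeta_N)$ are independent $N(0,I_N+\varrho^2ww\trans/d)$ vectors. Put
\[
\lambda=\frac{\varrho^2|w|^2}{d}=(t\iota+o_P(1))\sqrt{\frac2d},\qquad X=\frac{|\sum_iw_i\zeta_i|^2}{|w|^2}.
\]
Under $\Pp_0$ we have $X\sim\chi^2_d$, and the log likelihood ratio is
\[
\frac{\lambda X}{2(1+\lambda)}-\frac d2\log(1+\lambda)=\frac\lambda2(X-d)-\frac{d\lambda^2}{4}+o_P(1).
\]
The off-diagonal part of $\lambda(X-d)/2$ is $tT(\Lambda)$. The diagonal part is $t\sum_ig_i^2\eta_i^{-2}(|\zeta_i|^2-d)/(N\sqrt{2d})$, which has mean zero and variance $O(1/N)$.
\end{proof}

\begin{lemma}\label{lem:shift}
Assume Condition (1). Let $M$ be a centered matrix computed from the pooled sample without the labels. Suppose that under $\Pp_0$ both $\|M\|$ and $1/\|M\|$ are $O_P(1)$, and that $\max_i\sum_jM_{ij}^2=o_P(N^2)$. Put $\theta_N=\langle M,\Lambda\rangle/\|M\|$. Then every subsequence has a further subsequence along which, in distribution,
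\[
(Z_w(M),\theta_N)\to(Z,\theta)\ \text{ under }\Pp_0,\qquad Z_w(M)\to Z+t\theta\ \text{ under }\bar\Pp .
\]
If $\|M\|_\op=o_P(N)$, then $Z$ is standard normal and independent of $\theta$.
\end{lemma}

\begin{proof}
Normalize so that $\|M\|=1$. By \eqref{eq:center} we may replace $\Lambda$ by $\widetilde\Lambda$. Under $\Pp_0$ we may permute $g$ uniformly at random, independently of the triples. First treat $M$ and $\widetilde\Lambda$ as deterministic, with $\theta_N\to\theta$.

Couple $g$ exchangeably with a vector $g'$ of i.i.d.\ entries having the same marginal law, so that the two differ in $O(\sqrt N)$ places on average. The centered matrices form an irreducible representation of the symmetric group, of dimension $N(N-3)/2$. For a uniform permutation $\pi$ and any matrix $B$, Schur orthogonality therefore gives
\[
\Ep\Big(\sum_{i\neq j}M_{ij}B_{\pi(i)\pi(j)}\Big)^2\le\frac{2\sum_eM_e^2\sum_eB_e^2}{N(N-3)} .
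\]
Take $B_{ij}=g_ig_j-g'_ig'_j$. It follows that using $g'$ changes $T(M)$, and likewise $T(\widetilde\Lambda)$, by $O(N^{-1/2})$ in mean square.

A multilinear quadratic form with bounded variance and vanishing maximal influence, in independent standardized variables with bounded third moments, has asymptotically the same law as in Gaussian variables \citep{moo}. This applies to each linear combination of $T(M)$ and $T(\widetilde\Lambda)$, so we may take $g'\sim N(0,I_N)$. The $j$th cumulant of $T(uM+v\widetilde\Lambda)$ is then
\[
2^{j-1}(j-1)!\,\tr\{(uM+v\widetilde\Lambda)^j\}/(\sqrt2N)^j .
\]
For $j\ge3$, each product containing $\widetilde\Lambda$ has trace $O(\|\widetilde\Lambda\|_\op N^{j-1})=o(N^j)$. The moment generating functions are uniformly bounded near zero. So any joint limit $(Z,Y)$ of $(T(M),T(\widetilde\Lambda))$ satisfies, for small $u$ and $v$,
\[
\Ep \exp(uZ+vY)=\Ep \exp(uZ)\,\exp(uv\theta+v^2\iota^2/2).
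\]
Thus $Y\sim N(0,\iota^2)$ is independent of $Z-\theta Y/\iota^2$. If $\|M\|_\op=o(N)$, the same calculation shows that $Z\sim N(0,1)$.

Now return to random matrices and apply this to the conditional characteristic functions. In any joint limit, $Y$ is independent of the pair $(Z-\theta Y/\iota^2,\theta)$, and the last claim of the lemma follows as well. By Lemma~\ref{lem:lr} and Le Cam's third lemma \citep[Theorem~6.6]{vdv}, the limit under $\bar\Pp$ is obtained by tilting with $\exp(tY-t^2\iota^2/2)$. This adds $t\iota^2$ to $Y$ and leaves the pair unchanged, so it adds $t\theta$ to $Z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dist}]
Under $H_0$ we have $Z_D=Z_w(\widetilde S)$. By (2), (3) and \eqref{eq:center}, $\|\widetilde S-S\|=o_P(1)$ and $\|\widetilde S\|_\op=o_P(N)$. In view of Lemmas~\ref{lem:lr} and~\ref{lem:shift}, it remains to show that $\langle S,\Lambda\rangle\to1$ in probability.

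Let $c_e^B=B-\int_{-B}^B\indi(c_e\le x)\,dx$ be $c_e$ clipped to $[-B,B]$. Lemma~\ref{lem:noise} gives
\[
-\langle c^B,\Lambda\rangle=\av\{F_e(B)-F_e(-B)\}+o_P(1)=\fr(-B<c_e\le B)+o_P(1).
\]
By H\"older's inequality, $|\langle c-c^B,\Lambda\rangle|\le\|c\|\,(\av\Lambda_e^4)^{1/4}\fr(|c_e|>B)^{1/4}$. Since $\fr(|c_e|\ge B)\le\|c\|^2/B^2$, letting $B\to\infty$ completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Under $H_0$, the layers are successive optimal matchings for the cost $c$.

\subsection{Dual solutions}

For each $l\le k$ there is an array $p^l$ such that
\begin{align}
&p^l_e\le c_e\ \text{ if }L_e\ge l,\quad\text{with equality if }L_e=l,\label{eq:d1}\\
&\sum_{e\in\pi_{l'}}p^l_e\ge\sum_{e\in\pi_l}c_e\quad\text{for }l\le l'\le k.\label{eq:d2}
\end{align}
For the MDD this is duality for the assignment problem, and
\begin{equation}\label{eq:f1}
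p_{ij}=y_i+y'_j .
\end{equation}
For the MDP we use the duality theorem of \citet{edm} in its laminar form \citep[Chapters 25 and 26]{sch}. It provides real numbers $y_i$, and weights $y_\Omega\ge0$ on a laminar family of vertex sets $\Omega$ of odd size, such that
\begin{equation}\label{eq:f2}
p_{ij}=y_i+y_j+\sum_\Omega y_\Omega\,\indi(\Omega\text{ contains exactly one of }i,j)
\end{equation}
satisfies \eqref{eq:d1}, and the optimal matching has cost $\sum_iy_i+\sum_\Omega y_\Omega$. Every perfect matching has an edge leaving each odd set, which gives \eqref{eq:d2}.

\begin{lemma}\label{lem:rect}
Let $p$ have the form \eqref{eq:f1} or \eqref{eq:f2}, let $h\ge1$ be an integer, and partition the vertices into classes of size greater than $16h$. One can mark at most $16h$ vertices in each class so that the following holds. If $i\in I$ and $j\in I'$ are unmarked vertices in different classes, then there are $P\subset I$ and $P'\subset I'$, each of size at least $h$, with $p\ge p_{ij}$ on all of $P\times P'$.
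\end{lemma}

\begin{proof}
For \eqref{eq:f1}, mark in each class the $h$ vertices with the largest $y$ and the $h$ vertices with the largest $y'$. These serve as $P$ and $P'$.

For \eqref{eq:f2}, laminarity lets us write $p_{uv}=y_u+y_v+\ell(u,v)$. Here $\ell$ is the path length in a tree that has nonnegative edge lengths and has the vertices as leaves. The four-point inequality for trees gives, for distinct vertices,
\begin{equation}\label{eq:four}
p_{iv}+p_{uu'}\le\max\{p_{iu}+p_{u'v},\ p_{iu'}+p_{uv}\}.
\end{equation}
In each class, mark a pair $\{u,u'\}$ that maximizes $p_{uu'}$ among the vertices not yet marked, and do this $8h$ times. Let $i$ be an unmarked vertex and $\{u,u'\}$ a marked pair of the same class. Then $p_{iu},p_{iu'}\le p_{uu'}$. So \eqref{eq:four} gives $\max(p_{uv},p_{u'v})\ge p_{iv}$ for every $v$ outside the class.

Apply this first to the $a$th pair of $I$ and then to the $a$th pair of $I'$. We obtain distinct $u_a\in I$ and distinct $v_a\in I'$ with
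\[
p_{u_av_a}\ge p_{u_aj}\ge p_{ij},\qquad a=1,\dots,8h .
\]
Choose an internal node $o$ of the tree such that each branch at $o$ contains at most $4h$ of the $u_a$. Put $\omega(u)=y_u+\ell(u,o)$. Then $\omega(u)+\omega(v)\ge p_{uv}$, with equality when $u$ and $v$ lie in different branches. Relabel the pairs so that $\omega(u_a)$ is nonincreasing in $a$. For $a\le6h<a'$,
\[
\omega(u_a)+\omega(v_{a'})\ge\omega(u_{a'})+\omega(v_{a'})\ge p_{ij}.
\]
Split the branches into two groups, each containing at least $2h$ of $u_1,\dots,u_{6h}$. To do so, use a single branch as one group if it contains at least $2h$ of them, and otherwise add branches until $2h$ is reached. One group contains at least $h$ of $v_{6h+1},\dots,v_{8h}$. Let $P'$ consist of these, and let $P$ consist of those $u_a$, $a\le6h$, that lie in the other group.
\end{proof}

\subsection{The boundary inequality}

\begin{proposition}\label{prop:key}
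For each $N$, let $c$ and $\Lambda$ be deterministic symmetric arrays, and let $F_e$ be normal distribution functions with densities $f_e$ and standard deviations $s_e$. Let $L$ be the layers of a $k$-MDD or $k$-MDP for the cost $c$, with $k/N\to\kappa$. Suppose that $\|c\|$, $\|\Lambda\|$ and $\av s_e^{-2}$ are bounded, that $\av\Lambda_e\to0$, and that the matrices \eqref{eq:two} have operator norm $o(N)$ for each rational $x$. Then every subsequence has a further subsequence, a nondecreasing function $Q$ and a continuous function $\Delta\ge0$ on $(0,\kappa)$ such that
\begin{enumerate}
\item[(i)] $\int_0^\kappa|Q|^j\le\liminf\av|c_e|^j$ for $j=1,2$;
\item[(ii)] $\Delta\,Q'\ge1$ almost everywhere;
\item[(iii)] $\langle A,\Lambda\rangle\to\int_0^\kappa|J'|\,\Delta$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: limits.} Let $\bar c_l$ be the mean cost of the arcs of $\pi_l$. It is nondecreasing in $l$, because $\pi_{l+1}$ was available at step $l$. By Jensen's inequality, $\sum_l|\bar c_l|^j/(N-1)\le\av|c_e|^j$. By Helly's theorem, along a subsequence, $\bar c_{\lceil\tau N\rceil}\to Q(\tau)$ at the continuity points of a nondecreasing $Q$. Fatou's lemma gives (i).

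Put $\Delta_N(\tau)=\av\Lambda_e\indi(L_e\le\tau N)$. Each layer contains a fraction $1/(N-1)$ of the arcs. For $\tau,\tau'\le k/N$, the Cauchy--Schwarz inequality gives
\[
|\Delta_N(\tau)-\Delta_N(\tau')|\le C(|\tau-\tau'|+1/N)^{1/2}.
\]
Along a further subsequence, $\Delta_N$ converges on $(0,\kappa)$ to a continuous $\Delta$.

\emph{Step 2: a boundary that is constant on blocks.} Fix $\tau\in(0,\kappa)$ and let $l=\lfloor\tau N\rfloor$. Call an arc \emph{used} if $L_e\le l$ and \emph{free} otherwise. Fix a small $\epsilon>0$ and large integers $B$ and $1/\beta$, and put $\gamma=\epsilon+\beta+B^{-2}$. Constants in $O(\cdot)$ do not depend on these parameters, and $o(1)$ refers to $N\to\infty$ with the parameters fixed. Note that $\fr(|c_e|\ge B)=O(\gamma)$.

For $x$ in the grid $\beta\mathbb Z\cap[-B,B]$, let $E_x$ be the directed graph of free arcs with $c_e\le x$. We apply Szemer\'edi's regularity lemma to these graphs simultaneously \citep{ks,as}. It partitions the vertices into classes whose sizes differ by at most one, and whose number is bounded independently of $N$. All but a fraction $O(\epsilon)$ of the arcs lie in \emph{regular blocks}. These are products $I\times I'$ of distinct classes with the following property: for every grid point $x$, and all $P\subset I$ and $P'\subset I'$ with $|P|\ge\epsilon|I|$ and $|P'|\ge\epsilon|I'|$, the densities of $E_x$ in $P\times P'$ and in $I\times I'$ differ by at most $\epsilon$.

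On a regular block, let $q^*$ be the least grid point $x$ at which $E_x$ has density greater than $\epsilon$, with $q^*=\infty$ if there is none. Put $q=\min(q^*,B)$. On the other blocks put $q=0$. Write $q_e$ and $q^*_e$ for the values on the block containing $e$. On a regular block, either $q=-B$ or $q-\beta$ is a grid point below $q^*$. Therefore
\begin{equation}\label{eq:low}
\fr(e\text{ free},\ c_e\le q_e-\beta)=O(\gamma).
\end{equation}
The sum of a matrix over a block is at most $N$ times its operator norm in absolute value. There are boundedly many blocks and grid points. So the hypothesis on \eqref{eq:two} gives, for each rational $y$,
\begin{equation}\label{eq:lln}
\begin{aligned}
\fr(c_e\le q_e+y)&=\av F_e(q_e+y)+o(1),\\
\av\Lambda_e\indi(c_e\le q_e)&=\av f_e(q_e)+o(1).
\end{aligned}
\end{equation}

\emph{Step 3: the dual solutions lie below the boundary.} Fix $l'\le l+1$. Apply Lemma~\ref{lem:rect} to $p^{l'}$, with $h$ equal to $\epsilon$ times the largest class size, rounded up. This marks $O(\epsilon N)$ vertices. We claim that
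\begin{equation}\label{eq:below}
p^{l'}_e\le q^*_e\quad\text{if $e$ lies in a regular block and has no marked endpoint.}
\end{equation}
If not, the lemma gives a rectangle $P\times P'$ in that block on which $p^{l'}>q^*_e$. By regularity, this rectangle contains a free arc of cost at most $q^*_e$. Its layer is at least $l+1\ge l'$, which contradicts \eqref{eq:d1}.

Let $l'\le l$. Since $\pi_{l'}$ is a permutation, only $O(\epsilon N)$ of its arcs have a marked endpoint, and $c_e=p_e^{l'}$ on all of its arcs. Summing over $l'$ and using \eqref{eq:below}, we get
\[
\fr(e\text{ used},\ c_e>q_e)=O(\gamma).
\]
Since $f_e\le1/s_e$, \eqref{eq:lln} gives $\fr(q_e-\beta<c_e\le q_e)\le O(\beta)+o(1)$. Together with \eqref{eq:low}, this shows that
\begin{equation}\label{eq:same}
\fr\big(\indi(e\text{ used})\ne\indi(c_e\le q_e)\big)\le O(\gamma)+o(1).
\end{equation}
By the Cauchy--Schwarz inequality and \eqref{eq:lln},
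\begin{equation}\label{eq:delta}
\Delta(\tau)=\av f_e(q_e)+O(\sqrt\gamma)+o(1).
\end{equation}
In particular $\Delta(\tau)\ge0$.

\emph{Step 4: few arcs have small reduced cost.} For a free arc put $\rho_e=c_e-p^{l+1}_e$, which is nonnegative by \eqref{eq:d1}. Outside a fraction $O(\gamma)$ of all arcs, a free arc satisfies both $p^{l+1}_e\le q_e^*$ and $p_e^{l+1}\le c_e\le B$. For such an arc, $\rho_e\le y$ implies $c_e\le q_e+y$. Since $|f_e'|\le s_e^{-2}$, \eqref{eq:lln} and \eqref{eq:same} give, for rational $y>0$,
\begin{align*}
\fr(e\text{ free},\ \rho_e\le y)&\le\av\{F_e(q_e+y)-F_e(q_e)\}+O(\gamma)+o(1)\\
&\le y\av f_e(q_e)+Cy^2+O(\gamma)+o(1).
\end{align*}
The left side does not depend on $\epsilon$, $\beta$ or $B$. Using \eqref{eq:delta} and letting $\gamma\to0$, we obtain
\begin{equation}\label{eq:red}
\limsup_{N\to\infty}\ \fr(e\text{ free},\ \rho_e\le y)\le y\Delta(\tau)+Cy^2 .
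\end{equation}
By monotonicity this holds for all $y>0$.

\emph{Step 5: comparison with the next layers.} Let $Q$ have a finite derivative at $\tau$, and take $0<v<\kappa-\tau$. The arcs with $l<L_e\le(\tau+v)N$ form a fraction $v+o(1)$ of all arcs. By \eqref{eq:d2}, the mean of $\rho_e$ over layer $l'$ is at most $\bar c_{l'}-\bar c_{l+1}$. This gives an upper bound for $\av\rho_e\indi(l<L_e\le(\tau+v)N)$. A lower bound follows from $\rho_e=\int_0^\infty\indi(\rho_e>y)\,dy$, \eqref{eq:red} and Fatou's lemma. Together they give
\[
\int_0^\infty\big(v-y\Delta(\tau)-Cy^2\big)_+\,dy\le\int_\tau^{\tau+v}\{Q(u)-Q(\tau)\}\,du .
\]
Let $K>\Delta(\tau)$. For small $v$, the left side is at least $\int_0^{v/K}(v-Ky)\,dy=v^2/(2K)$. The right side is $Q'(\tau)v^2/2+o(v^2)$ as $v\to0$. Hence $KQ'(\tau)\ge1$ for every $K>\Delta(\tau)$, which proves (ii).

\emph{Step 6: the scores.} For small $a>0$, let $J_a$ equal $J$ on $[a,1-a]$ and be extended continuously by constants. Then
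\[
J_a(L_e/N)=J_a(1)+\int_0^\kappa|J_a'(\tau)|\,\indi(L_e\le\tau N)\,d\tau .
\]
Since $\av\Lambda_e\to0$, dominated convergence gives $\av\Lambda_eJ_a(L_e/N)\to\int|J_a'|\Delta$. By monotonicity of $J$,
\[
\limsup_{N\to\infty}\av\{J(L_e/N)-J_a(L_e/N)\}^2\le\int_0^1(J-J_a)^2 .
\]
The right side vanishes as $a\to0$, and (iii) follows by monotone convergence.
\end{proof}

\subsection{Completion of the proof}

Work along a subsequence as in Proposition~\ref{prop:key}, with $\|c\|\to\sigma$. The next step follows the elementary approach of \citet{gw} to the univariate bounds. Since $\psi'\in L^2$, and $Q$ is monotone and square integrable, $\psi Q$ vanishes at both ends of $(0,\kappa)$. Hence
\[
\int\psi\,Q'\le\int\psi\,dQ=-\int\psi'Q\le\sigma\|\psi'\|_{L^2}.
\]
By (ii) and the Cauchy--Schwarz inequality,
\[
\mathcal I(J,\psi)\le\Big(\int\sqrt{|J'|\Delta}\,\sqrt{\psi Q'}\Big)^2\le\sigma\|\psi'\|_{L^2}\int|J'|\Delta .
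\]
By Lemma~\ref{lem:noise} and Condition (2), the hypotheses of the proposition hold in probability. So (iii) gives
\begin{equation}\label{eq:signal}
\langle A,\Lambda\rangle\ge e_*(J)/\sigma-o_P(1).
\end{equation}
For the last assertion of the theorem, bound $-\int\psi'Q$ by $\sigma_1\|\psi'\|_\infty$ instead.

The approximation in Step 6 also shows that $\av A_e\to0$ and $\|A\|\to1$. Since $\Lambda$ is symmetric, $\langle\widetilde A,\Lambda\rangle=\langle A,\Lambda\rangle+o_P(1)$. Also $\|\widetilde A\|\le1+o(1)$, and $\|\widetilde A\|$ is bounded away from zero in probability by \eqref{eq:signal}. Each row of $\widetilde A$ has sum of squares $O(N)$. Thus Lemma~\ref{lem:shift} applies to $\widetilde A$, and every limit has $\theta\ge e_*(J)/\sigma$ almost surely. Consequently $\Pp(Z+t\theta>x')\ge\Pp(Z\ge x)$. The portmanteau theorem and Lemma~\ref{lem:lr} give (a).

For (b), let $A^\circ$ be the centered projection of the off-diagonal part of the trimmed matrix. The eigenvalues of $\widetilde A$ have sum of squares $O(N^2)$. So those that remain are $O(N/\sqrt r)$, and the removed ones have absolute sum $O(N\sqrt r)$. By \eqref{eq:center} and Lemma~\ref{lem:noise}, we get $\|A^\circ\|_\op=o(N)$ and
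\[
|\langle \widetilde A-A^\circ,\Lambda\rangle|=|\langle \widetilde A-A^\circ,\widetilde\Lambda\rangle|\le C\sqrt r\,\|\widetilde\Lambda\|_\op/N=o_P(1).
\]
Moreover $\|A^\circ\|\le\|\widetilde A\|$. Lemma~\ref{lem:shift} again applies with $\theta\ge e_*(J)/\sigma$, and now $Z$ is standard normal. This proves (b). \qed

\section{Proofs of Corollaries \ref{cor:cs} and \ref{cor:jit}}\label{app:cor}

For normal scores take $\psi=\phi\circ\Phi^{-1}$. Then $|J'|\psi=1$ and $\|\psi'\|_{L^2}=1$, so $e_*(J)\ge1$.

For linear scores, $|J'|=\sqrt{12}\,\kappa^{-3/2}(4-3\kappa)^{-1/2}$ on $(0,\kappa)$. Let $f_0(x)=\frac34(1-x^2)_+$ be the extremal density of \citet{hl}, with distribution function $F_0$. Take $\psi(u)=f_0(F_0^{-1}(u/\kappa))^2$. Then
\[
\int\sqrt\psi=\kappa\int f_0^2=\frac{3\kappa}5,\qquad \int(\psi')^2=\frac4\kappa\int (f_0')^2f_0=\frac9{5\kappa}.
\]
Hence $e_*(J)\ge(6\sqrt{15}/25)\,\kappa/\sqrt{4-3\kappa}$, and $(6\sqrt{15}/25)^2=108/125$. Corollary~\ref{cor:cs} now follows from Theorems~\ref{thm:dist} and~\ref{thm:main}.

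For Corollary~\ref{cor:jit}, rescale so that $\tr(\Sigma^2)=d$. The alternative then satisfies \eqref{eq:alt}. The perturbed noise satisfies (1) with $\eta^2=\gamma$ and has bounded kurtosis. Moreover $1\le\tr\{(\Sigma+\gamma I_d)^2\}/d\le(1+\gamma)^2$. So every subsequence has a further subsequence along which (2) holds with $\sigma\le1+\gamma$, and Theorem~\ref{thm:main}(b) applies. \qed

\section{Proof of Theorem \ref{thm:exact}}\label{app:exact}

We continue in the setting of Proposition~\ref{prop:key}, with $\|c\|\to\sigma$ and with Condition (4) holding deterministically for rational $x$. Applying (4) on each block gives $\fr(c_e\le q_e+y)=\av F(q_e+y)+o(1)$. Compare this with \eqref{eq:lln} at $0$ and at a rational $y>0$. The Lipschitz bounds on $f_e$ and $f$ then give
\[
\av f_e(q_e)\le\av f(q_e)+Cy+o(1).
\]
By \eqref{eq:same}, $\av F(q_e)=\tau+O(\gamma)+o(1)$. The function $f\circ F^{-1}$ is concave, because its derivative $(\log f)'\circ F^{-1}$ is nonincreasing. Jensen's inequality and \eqref{eq:delta}, with $y,\gamma\to0$, therefore give
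\[
\Delta(\tau)\le f(F^{-1}(\tau)).
\]
By (ii), $Q'\ge(F^{-1})'$ almost everywhere, so $Q-F^{-1}$ is nondecreasing. Since $F^{-1}$ is increasing with mean zero, $\int F^{-1}\cdot(Q-F^{-1})\ge0$. Thus, by (i),
\[
\sigma^2\ge\int Q^2\ge\sigma^2+\int(Q-F^{-1})^2 .
\]
It follows that $Q=F^{-1}$ and $\Delta=f\circ F^{-1}$.

Set $\bar c_{k+1}=0$. Then $\av(c_e-\bar c_{L_e})^2=\|c\|^2-\av\bar c_{L_e}^{\,2}\to0$ by Fatou's lemma. Hence $\av|F(c_e)-L_e/N|\to0$.

So $A$ can be approximated in $\|\cdot\|$, as closely as we wish, by a step function of $c$ that has rational jump points and mean zero under $F$. The same is true of $c$, since the empirical law of its entries converges to $F$ together with its second moment. Such step functions of $c$ are symmetric, and by (4) they have operator norm $o(N)$. This proves (3), and it shows that $\|\widetilde A\|\to1$ and $\|\widetilde A\|_\op=o(N)$. By (iii), Lemma~\ref{lem:shift} applies with $\theta=e_f(J)/\sigma$, which gives the two limits.

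\emph{Proof of (a).} Here $V=0$, $\eta=1$ and $F_e=\Phi$, so (4) is part of Lemma~\ref{lem:noise}. We get $e_\phi=\sqrt{12}\int\phi^2=\sqrt{3/\pi}$ for linear scores, and $e_\phi=1$ for normal scores. By Lemma~\ref{lem:lr} and the normal limit of $T(\Lambda)$, the Neyman--Pearson test of $\Pp_0$ against $\bar\Pp$ has limiting power $\Phi(t-z_\alpha)$. The first part of that lemma transfers this upper bound to almost all directions.

\emph{Proof of (b).} Let $N_1=N^3$ and $d=N_1^3$. Let $\Gamma$ be a symmetric $N_1\times N_1$ matrix with diagonal entries $N_1$ and i.i.d.\ entries of density $f_0$ above the diagonal. It is diagonally dominant, so it is the Gram matrix of some vectors $v_1,\dots,v_{N_1}\in\RR^d$. Take $V=d^{1/4}v_U$ with $U$ uniform on $\{1,\dots,N_1\}$, and take $\eta^2=\gamma$ for a constant $\gamma>0$.

With probability tending to one, the sampled indices $U_1,\dots,U_N$ are distinct. Each cross term $\eta V_i\trans\zeta_j/\sqrt d$ has variance $\gamma N_1/\sqrt d\to0$. Thus $S$ differs by $o_P(1)$ in $\|\cdot\|$ from the array $\Gamma_{U_iU_j}+\gamma W_{ij}$.

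When $\Gamma$ is also treated as random, the entries of this array along a four-cycle are asymptotically independent with density $f_\gamma=f_0*N(0,\gamma^2)$. This density is symmetric, positive, Lipschitz and log-concave. The fourth trace moment gives (4), as in Lemma~\ref{lem:noise}, and the law of large numbers gives (2) with $\sigma^2=1/5+\gamma^2$. By Markov's inequality and a diagonal argument over rational $x$, both conditions also hold for some deterministic sequence of matrices $\Gamma$. Continuity of $F$ extends (4) to all $x$.

For this noise, linear scores have efficiency $\sqrt{12(1/5+\gamma^2)}\int f_\gamma^2$. As $\gamma\to0$ this tends to $\frac35\sqrt{12/5}=\sqrt{108/125}$. Corollary~\ref{cor:cs} gives the matching lower bound. \qed

\section{Proof of Theorem \ref{thm:ord}}\label{app:ord}

Fix $N$ and let $d\to\infty$. By \eqref{eq:alt}, $|\delta|^2/d\to0$. So $D_{ij}/d\to\eta_i^2+\eta_j^2$ in probability, under $\Pp_0$ and under $\Pp_\delta$, uniformly in the direction of $\delta$. The numbers $\eta_i^2+\eta_j^2$, $i<j$, are almost surely distinct.

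Hence, once $d$ is large enough in terms of $N$, the order of the $D_{ij}$ agrees with the order of these numbers with probability at least $1-1/N$ under both hypotheses. The law of $(\eta_1,\dots,\eta_N)$ does not depend on $\delta$. The power of the test therefore exceeds its size by at most $2/N$. \qed

\end{document}
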